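\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\OO}{\mathcal O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\Vert #1\Vert}

\begin{document}

\title{Relaxed Weak Accelerated Proximal Gradient with a Reserve: Oscillating Momentum Outperforms Nesterov's Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
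\noindent
Li and Wang bounded the optimality gap of the accelerated proximal gradient method for general momentum sequences. Their bound charges a factor for every violation of Nesterov's rule, so it can diverge when the momentum oscillates. We prove a bound for the same sequences in which violations can cancel. It shows that oscillation can make the method faster. With step size $1/L$ and momentum alternating near the golden ratio and its inverse, the tight constant $2$ of FISTA drops to $1.889$ after any even number of steps, and the strongly convex rate becomes about $1-1.455\sqrt{\mu/L}$. For smooth problems the silver ratio gives $1.657$ and $1.554$, and every larger ratio can fail to converge. We also show that square summable relative perturbations of Nesterov's sequence preserve the $\OO(1/k^2)$ rate, and that this condition is sharp.
\end{abstract}

\section{Introduction}

\subsection{Motivations}
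Let $F=f+g$, where $f$ is $L$-smooth and $\mu\ge0$ strongly convex and $g$ is convex. Put $q:=\mu/L$, and let $T_L$ be the proximal gradient operator with step size $1/L$. We study the iteration
\begin{equation}\label{eq:fista}
y_k=x_k+\theta_k(x_k-x_{k-1}),\qquad x_{k+1}=T_L(y_k).
\end{equation}
For $\mu=0$ one writes $\theta_k=(t_{k-1}-1)/t_k$ and usually imposes Nesterov's rule $t_k^2-t_k\le t_{k-1}^2$. Equality gives Nesterov's method \cite{Nes83} and FISTA \cite{BT}.

The relaxed weak accelerated proximal gradient method (R-WAPG) of Li and Wang \cite{LW} drops this rule. It generates the momentum from any $\alpha_0\in(0,1]$ and $\alpha_k\in(q,1)$, $k\ge1$; for $\mu=0$ one has $\alpha_k=1/t_k$. With $\rho_{k-1}:=\alpha_k(\alpha_k-q)/((1-\alpha_k)\alpha_{k-1}^2)$, their main result \cite[Proposition 4.5]{LW} gives
\begin{equation}\label{eq:LW}
F(x_{N+1})-F^*\le\Big(F(x_1)-F^*+\frac{L\alpha_0^2}{2}\nm{v_1-x^*}^2\Big)\prod_{k=1}^N\max(1,\rho_{k-1})(1-\alpha_k).
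\end{equation}
In this product a step with $\rho_k<1$ never compensates a step with $\rho_k>1$. We ask how much of that loss is real, and whether some sequence that \eqref{eq:LW} penalizes is in fact better than Nesterov's.

\subsection{Prior works}
Other momentum rules were analyzed by Chambolle and Dossal \cite{CD}, Attouch and Cabot \cite{AC}, and Apidopoulos et al.\ \cite{AAD}. Iutzeler and Malick \cite{IM} apply momentum at every other step. None of these works improves the leading term $2L\nm{x_1-x^*}^2/N^2$ of FISTA, which is tight \cite{THG}.

For $\mu>0$, Li and Wang \cite{LW2} treat every constant momentum in $[0,1)$. Pokutta and Stellato \cite{PS} show that the standard constant momentum has the exact rate $1-\frac43\sqrt q+o(\sqrt q)$ on smooth problems. The inertial methods of Aujol et al.\ \cite{ADR} and Ushiyama \cite{Ush} reach $1-\sqrt{2q}+\OO(q)$. The optimal methods OGM \cite{KF}, OptISTA \cite{JDR} and Prox-ITEM \cite{UTDT} use updates other than \eqref{eq:fista}. They remain faster than what we obtain for \eqref{eq:fista}.

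That non-monotone parameters can speed up an unchanged algorithm is known from the step size schedules of Altschuler and Parrilo \cite{AP} and Grimmer \cite{Gri} for gradient descent. We are not aware of such a result for the momentum of FISTA.

\subsection{Contributions of this paper}
\textbf{Main results.}
Theorem \ref{thm:main} bounds the optimality gap for every R-WAPG sequence in terms of a free auxiliary sequence, which we call a reserve. The zero reserve gives \eqref{eq:LW} when $\mu=0$, and contraction factors at most those of \eqref{eq:LW} when $\mu>0$. Nonzero reserves have two consequences.
\begin{enumerate}
\item \emph{Faster sequences.} There are R-WAPG sequences with
\[
F(x_{N+1})-F^*\le 8(\sqrt5-2)\frac{L\nm{x_1-x^*}^2}{N^2}\qquad(N\text{ even})
\]
for $\mu=0$, and with linear rate $1-(1+\sqrt5/2)^{1/2}\sqrt q+\OO(q)$ for $\mu>0$. For $g=0$ the two constants improve to $4(\sqrt2-1)$ and $(1+\sqrt2)^{1/2}$. All four are tight for their sequences.
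\item \emph{The exact tolerance of Nesterov's sequence.} Relative perturbations of size $\eta_k\le1/4$ cost at most a factor $C\exp(C\sum\eta_k^2)$. For nonincreasing $(\eta_k)$, a lower bound of the same form holds.
\end{enumerate}

\noindent\textbf{Organization.}
Section \ref{sec:prelim} fixes the setting. Section \ref{sec:step} proves two stepwise inequalities, and Section \ref{sec:main} combines them into the main theorem. Sections \ref{sec:fast} and \ref{sec:pert} derive the two consequences. Section \ref{sec:disc} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\begin{assumption}[composite problem]\label{ass}
Let $0\le\mu<L$. The function $f:\RR^n\to\RR$ is $\mu$-strongly convex with $L$-Lipschitz gradient, $g:\RR^n\to\RR\cup\{\infty\}$ is proper, closed and convex, and $F=f+g$ has a minimizer $x^*$ with value $F^*$.
\end{assumption}

Let $T_L(y):=\operatorname{prox}_{g/L}(y-L^{-1}\nabla f(y))$. We use the similar triangle form of R-WAPG from \cite[Section 5]{LW}, and we also allow $\alpha_k=1$.

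\begin{definition}[R-WAPG]
Let $\alpha_0\in(0,1]$ and $\alpha_k\in(q,1]$ for $k\ge1$. Given $x_1\in\operatorname{dom}g$ and $v_1\in\RR^n$, set for $k\ge1$
\[
y_k:=\frac{(\alpha_k-q)v_k+(1-\alpha_k)x_k}{1-q},\qquad x_{k+1}:=T_L(y_k),\qquad v_{k+1}:=x_k+\frac{x_{k+1}-x_k}{\alpha_k}.
\]
\end{definition}

With the sequence $(\alpha_k)$ we associate
\[
r_k:=\frac{\alpha_k-q}{\alpha_{k-1}},\qquad \tau_0:=\frac1{\alpha_0},\qquad\tau_k:=\frac{\tau_{k-1}}{r_k}.
\]
Eliminating $v_k$ gives \eqref{eq:fista} for $k\ge2$, with $\theta_k=r_k(1-\alpha_{k-1})/(1-q)\ge0$. If $v_1=x_1$, then $y_1=x_1$ and we put $\theta_1:=0$. If $\mu=0$, then $\tau_k=1/\alpha_k=t_k$.

We measure progress by
\[
H(x):=F(x)-F^*-\frac\mu2\nm{x-x^*}^2\ge0,\qquad H_k:=H(x_k),\qquad
\E_k:=H_{k+1}+\frac{L\alpha_k^2}2\nm{v_{k+1}-x^*}^2 .
\]
Subtracting the quadratic term from the gap is a known device; see \cite{ADR,Ush}.

After scaling and translating, we assume in Section \ref{sec:step} and in all proofs that
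\[
L=1,\qquad x^*=0,\qquad f(0)=g(0)=0 .
\]
Put $\ell:=1-q$ and $h:=f-\frac q2\nm\cdot^2$, so that $H=h+g$. The function $h$ is convex with $\ell$-Lipschitz gradient. By \cite[Theorem 2.1.5]{Nes18},
\begin{equation}\label{eq:coco}
D_h(x,y):=h(x)-h(y)-\ip{\nabla h(y)}{x-y}\ge\frac1{2\ell}\nm{\nabla h(x)-\nabla h(y)}^2 .
\end{equation}

\section{Stepwise inequalities for R-WAPG}\label{sec:step}

We first prove a Lyapunov inequality that keeps its slack terms. We then show that the same terms bound a second difference of $(H_k)$ from below.

Put $p_k:=\nabla h(y_k)$ and
\begin{equation}\label{eq:G}
G_k:=\ell y_k-x_{k+1}=(\alpha_k-q)v_k-\alpha_kv_{k+1}.
\end{equation}
The optimality condition of the proximal step says that $s_k:=G_k-p_k\in\partial g(x_{k+1})$. Define
\begin{align*}
u_k&:=\tfrac12\nm{G_k}^2-D_h(x_{k+1},y_k)+qD_h(0,y_k),& d_k&:=D_h(x_k,y_k)\ge0,\\
o_k&:=\ip{s_k}{x_{k+1}}-g(x_{k+1})\ge0,&\epsilon_k&:=u_k+qo_k,\\
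X_k&:=H_{k+1}-(1-\alpha_k)H_k,& V_k&:=\tfrac12\tau_k^2\alpha_k^2\nm{v_{k+1}}^2 .
\end{align*}
Note that $V_0=\frac12\nm{v_1}^2$. Since $\tau_{k-1}\alpha_{k-1}=\tau_k(\alpha_k-q)$, equation \eqref{eq:G} gives
\begin{equation}\label{eq:V}
V_{k-1}-V_k=\tau_k^2\big(\alpha_k\ip{G_k}{v_{k+1}}+\tfrac12\nm{G_k}^2\big).
\end{equation}

\begin{lemma}\label{lem:three}
For all $k\ge1$ and $z\in\RR^n$, we have $u_k+D_h(x_{k+1},z)\ge\frac12\nm{\nabla h(z)+s_k}^2$. In particular, $\epsilon_k\ge u_k\ge0$.
\end{lemma}
\begin{proof}
Put $w:=\nabla h(z)-p_k$. The function $a:=D_h(\cdot,z)-D_h(\cdot,y_k)$ is affine with gradient $-w$. Since $x_{k+1}=\ell y_k+q\cdot0-G_k$, inequality \eqref{eq:coco} gives
\[
a(x_{k+1})=\ell a(y_k)+qa(0)+\ip w{G_k}\ge\tfrac12\nm w^2-qD_h(0,y_k)+\ip w{G_k}.
\]
Add $\frac12\nm{G_k}^2+qD_h(0,y_k)$ to both sides and use $w+G_k=\nabla h(z)+s_k$. For the last claim take $z=x_{k+1}$.
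\end{proof}

\begin{proposition}[Lyapunov inequality with slack]\label{prop:lyap}
For all $k\ge1$,
\begin{equation}\label{eq:one}
\tau_k^2\big(X_k+\epsilon_k+(1-\alpha_k)d_k\big)+V_k\le V_{k-1}.
\end{equation}
\end{proposition}
\begin{proof}
The definition of $D_h$ and the subgradient inequality for $g$ give
\begin{align*}
H_k&\ge H_{k+1}+\ip{G_k}{x_k-x_{k+1}}-D_h(x_{k+1},y_k)+d_k,\\
0&=H_{k+1}-\ip{G_k}{x_{k+1}}-D_h(x_{k+1},y_k)+D_h(0,y_k)+o_k .
\end{align*}
Add these with weights $1-\alpha_k$ and $\alpha_k$. Since $x_{k+1}-(1-\alpha_k)x_k=\alpha_kv_{k+1}$ and $\alpha_k>q$, we get
\[
X_k+\epsilon_k+(1-\alpha_k)d_k\le\alpha_k\ip{G_k}{v_{k+1}}+\tfrac12\nm{G_k}^2 .
\]
Now apply \eqref{eq:V}.
\end{proof}

The next inequality is the new ingredient of our analysis.

\begin{proposition}[second difference inequality]\label{prop:second}
For all $k\ge2$,
\begin{equation}\label{eq:two}
r_kX_{k-1}-X_k\le\epsilon_{k-1}+\epsilon_k+d_k .
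\end{equation}
\end{proposition}
\begin{proof}
Put $\beta:=r_k(1-\alpha_{k-1})\ge0$. Then $\ell+\beta=1-\alpha_k+r_k$ and $\ell y_k=(\ell+\beta)x_k-\beta x_{k-1}$. For a function $\psi$ write
\[
\Lambda\psi:=\psi(x_{k+1})-(\ell+\beta)\psi(x_k)+\beta\psi(x_{k-1}).
\]
Thus $\Lambda H=X_k-r_kX_{k-1}$, and
\begin{equation}\label{eq:affine}
\Lambda\psi=q\psi(0)-\ip{\nabla\psi}{G_k}\quad\text{for affine }\psi .
\end{equation}
The affine function $g(x_k)+\ip{s_{k-1}}{\cdot-x_k}$ lies below $g$ and touches it at $x_k$. Hence
\[
\Lambda g\ge-qo_{k-1}-\ip{s_{k-1}}{G_k}.
\]
Convexity of $h$ gives $(\ell+\beta)h(x_k)\le\ell h(y_k)+\beta h(x_{k-1})$. Hence
\[
\Lambda h\ge h(x_{k+1})-\ell h(y_k)=D_h(x_{k+1},y_k)-qD_h(0,y_k)-\ip{p_k}{G_k}.
\]
Adding the two bounds yields
\begin{align*}
\Lambda H&\ge-qo_{k-1}-u_k+\tfrac12\nm{G_k}^2-\ip{p_k+s_{k-1}}{G_k}\\
&\ge-qo_{k-1}-u_k-\tfrac12\nm{p_k+s_{k-1}}^2 .
\end{align*}
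Lemma \ref{lem:three} at index $k-1$ with $z=y_k$ gives $\frac12\nm{p_k+s_{k-1}}^2\le u_{k-1}+d_k$, and \eqref{eq:two} follows.
\end{proof}

\section{R-WAPG with a reserve and its convergence rates}\label{sec:main}

A reserve records how much of the slack in \eqref{eq:one} is spent on \eqref{eq:two}. It belongs to the analysis only and does not change the iterates.

\begin{definition}[reserve]\label{def:reserve}
A sequence $(\zeta_k)_{k\ge1}$ is a \emph{reserve} for $(\alpha_k)$ if $\zeta_1=0$ and, for all $k\ge1$,
\begin{equation}\label{eq:reserve}
0\le\zeta_k\le(1-\alpha_k)\tau_k,\qquad\tau_k\zeta_k+\tau_{k+1}\zeta_{k+1}\le\tau_k^2 .
\end{equation}
Its weights are $B_k:=\tau_k(\tau_k-\zeta_k)>0$ and $A_k:=B_k+\tau_k\zeta_{k+1}$.
\end{definition}

\begin{theorem}[R-WAPG convergence with a reserve]\label{thm:main}
Let Assumption \ref{ass} hold. For every R-WAPG sequence, every reserve and every $N\ge1$,
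\[
\E_N\le\frac1{B_N}\Big((1-\alpha_1)A_1H_1+\frac L2\nm{v_1-x^*}^2\Big)\prod_{k=2}^N\Big(1+\frac{[(1-\alpha_k)A_k-A_{k-1}]_+}{B_{k-1}}\Big),
\]
where $[a]_+:=\max(a,0)$.
\end{theorem}
\begin{proof}
Put $Z_0:=V_0$ and $Z_k:=V_k-\tau_k\zeta_{k+1}X_k+\tau_{k+1}\zeta_{k+1}\epsilon_k$. For $k\ge2$, add $\tau_k\zeta_k$ times \eqref{eq:two} to \eqref{eq:one}. Since $\tau_kr_k=\tau_{k-1}$, the result is
\[
B_kX_k+V_k+B_k\epsilon_k+\tau_k\big((1-\alpha_k)\tau_k-\zeta_k\big)d_k\le Z_{k-1}.
\]
For $k=1$ this is \eqref{eq:one} itself. By \eqref{eq:reserve}, the coefficient of $d_k$ is nonnegative and $B_k\ge\tau_{k+1}\zeta_{k+1}$. Therefore
\begin{equation}\label{eq:AZ}
A_kX_k+Z_k\le Z_{k-1}\qquad(k\ge1).
\end{equation}
Define $U_k:=A_kH_{k+1}+Z_k$. Expanding $X_k$ gives
\[
U_k=B_kH_{k+1}+V_k+(1-\alpha_k)\tau_k\zeta_{k+1}H_k+\tau_{k+1}\zeta_{k+1}\epsilon_k\ge B_k\E_k .
\]
By \eqref{eq:AZ}, we have $U_1\le(1-\alpha_1)A_1H_1+V_0$ and, for $k\ge2$,
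\[
U_k\le U_{k-1}+\big((1-\alpha_k)A_k-A_{k-1}\big)H_k .
\]
Since $0\le H_k\le U_{k-1}/B_{k-1}$, the claim follows by induction.
\end{proof}

\begin{corollary}[zero reserve]\label{cor:zero}
Put $\Pi_N:=\prod_{k=1}^N\max(1-\alpha_k,r_k^2)$. Then $\E_N\le\Pi_N\E_0$, and
\[
F(x_{N+1})-F^*\le\Big(1+\sum_{k=1}^N\frac q{\alpha_k}\Big)\Pi_N\Big(F(x_1)-F^*+\frac{L\alpha_0^2}2\nm{v_1-x^*}^2\Big).
\]
\end{corollary}
\begin{proof}
Take $\zeta=0$, so that $A_k=B_k=\tau_k^2$. In Theorem \ref{thm:main} the first bracket is at most $\tau_1^2\Pi_1\E_0$, the $k$th factor is $\max(1,(1-\alpha_k)/r_k^2)$, and $\tau_1^2/\tau_N^2=\prod_{k=2}^Nr_k^2$. This gives the first claim. By convexity,
\[
\tfrac q2\nm{x_{k+1}}^2\le(1-\alpha_k)\tfrac q2\nm{x_k}^2+(q/\alpha_k)\E_k .
\]
Divide by $\Pi_k$, use $(1-\alpha_k)/\Pi_k\le1/\Pi_{k-1}$, and sum over $k$. Then add $H_{N+1}/\Pi_N\le\E_0$.
\end{proof}

\begin{remark}
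The $k$th factor of \eqref{eq:LW} equals $\max(1-\alpha_k,\,r_k^2/(1-q/\alpha_k))$. So Corollary \ref{cor:zero} is \eqref{eq:LW} when $\mu=0$. When $\mu>0$, its factors are never larger, and they are strictly smaller whenever $\rho_{k-1}>1$. The price is a prefactor of at most $N+1$. The choice $\alpha_k=\sqrt{2q}$ recovers the exponent of \cite{ADR,Ush}.
\end{remark}

\begin{remark}
For $\mu=0$, no choice of $(\alpha_k)$ makes \eqref{eq:LW} beat the constant $2$. Indeed, $P_k:=\alpha_0^2\Pi_k$ satisfies $P_k\ge\alpha_k^2$, and hence $P_k\ge(1-\sqrt{P_k})P_{k-1}$. So $P_k^{-1/2}$ obeys Nesterov's rule, and $P_N\ge(4-o(1))/N^2$.
\end{remark}

\section{R-WAPG outperforms the classical momentum sequences}\label{sec:fast}

For $\nu\in\{1,2\}$, let $c_\nu$ be the positive root of $c^2=\nu c+1$, and put $\gamma_\nu:=(1+c_\nu)^2/(4c_\nu)$. Thus
\[
c_1=\frac{1+\sqrt5}2,\qquad\gamma_1=\frac{2+\sqrt5}4,\qquad c_2=1+\sqrt2,\qquad\gamma_2=\frac{1+\sqrt2}2 .
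\]
In this section, \emph{either $\nu=1$ and $g$ is arbitrary, or $\nu=2$ and $g=0$}. The table compares the constant $K$ in the bound $KL\nm{x_1-x^*}^2/N^2$ and the exponent $e$ in the rate $1-e\sqrt q+o(\sqrt q)$.

\begin{center}\small
\begin{tabular}{|l|l|l|l|}
\hline
Result & Problems & $K$ & $e$\\\hline
FISTA and V-FISTA through \eqref{eq:LW} & composite & $2$ & $1$\\\hline
Standard constant momentum \cite{PS} & smooth & -- & $4/3$\\\hline
Ushiyama \cite{Ush} & composite & $2$ & $\sqrt2\approx1.414$\\\hline
Theorems \ref{thm:cvx}, \ref{thm:sc} with $\nu=1$ & composite & $2/\gamma_1\approx1.889$ & $\sqrt{2\gamma_1}\approx1.455$\\\hline
Theorems \ref{thm:cvx}, \ref{thm:sc} with $\nu=2$ & smooth & $2/\gamma_2\approx1.657$ & $\sqrt{2\gamma_2}\approx1.554$\\\hline
\end{tabular}
\end{center}

\subsection{Paired R-WAPG sequences}
We fill the reserve at each odd step and empty it at the next one.

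\begin{proposition}[paired sequences]\label{prop:pair}
For even $k\ge2$ put $Q_k:=(\tau_k^2-\tau_{k-1}^2)/\nu$. Suppose that
\begin{align}
(1-r_k)(1-\alpha_k+r_k)&=\nu r_k&&(k=2,4,\dots),\label{eq:R1}\\
(1-\alpha_{k-1})(1-\alpha_k)Q_k&\le Q_{k-2}&&(k=4,6,\dots).\label{eq:R2}
\end{align}
Then $Q_k>0$, and there is a finite $K_1$, independent of $N$, such that for all even $N$
\[
Q_N\E_N\le(1-\alpha_1)K_1+\frac L2\nm{v_1-x^*}^2 .
\]
\end{proposition}
\begin{proof}
Let $k$ be even. Equation \eqref{eq:R1} forces $r_k<1$, so $Q_k>0$. It can be rewritten as
\begin{equation}\label{eq:R1b}
r_k(r_k+\nu-1)=(1-\alpha_k)(1-r_k).
\end{equation}
Set $\zeta_{k-1}:=0$ and $\zeta_k:=\tau_k-Q_k/\tau_k$, and define the weights as in Definition \ref{def:reserve}. By \eqref{eq:R1}, $(1-\alpha_k+r_k)Q_k=r_k(1+r_k)\tau_k^2$. Hence
\[
A_k=B_k=Q_k,\qquad A_{k-1}=r_k(1+r_k)\tau_k^2-r_kQ_k=(1-\alpha_k)Q_k .
\]
Together with \eqref{eq:R2}, this gives
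\begin{equation}\label{eq:rule}
(1-\alpha_j)A_j\le A_{j-1}\qquad\text{for all }j\ge2 .
\end{equation}

\emph{Case $\nu=1$.} Here $\tau_k\zeta_k=\tau_{k-1}^2$, and $\zeta_k/\tau_k=r_k^2\le1-\alpha_k$ by \eqref{eq:R1b}. So $\zeta$ is a reserve, and Theorem \ref{thm:main} gives the claim with $K_1=A_1H_1$.

\emph{Case $\nu=2$.} Now $\zeta$ is larger than \eqref{eq:reserve} allows, and we use $g=0$ to obtain more slack. We have $G_j=\nabla h(y_j)$ and $\nabla h(0)=0$. As in the analysis of OGM in \cite{PPR}, we work with corrected values. Put
\[
\hat H_{j+1}:=\ell h(y_j)-\tfrac12\nm{G_j}^2,\qquad l_j(x):=\hat H_{j+1}+\ip{G_j}{x-x_{j+1}}\qquad(j\ge1),
\]
and $\hat H_1:=\max(0,l_1(x_1),l_2(x_1))$. Convexity and the descent lemma give
\[
0\le H_{j+1}\le\ell h(y_j-G_j/\ell)\le\hat H_{j+1}.
\]
By \eqref{eq:coco},
\[
\hat H_{i+1}-l_j(x_{i+1})=\ell D_h(y_i,y_j)-\tfrac12\nm{G_i-G_j}^2\ge0 .
\]
The same computation with $0$ in place of $y_i$ gives $l_j(0)\le0$.

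Put $\hat X_j:=\hat H_{j+1}-(1-\alpha_j)\hat H_j$ and $e_j:=\hat H_j-l_j(x_j)\ge0$. Evaluate $l_j$ at $(1-\alpha_j)x_j=x_{j+1}-\alpha_jv_{j+1}$ and use \eqref{eq:V}. This gives
\begin{equation}\label{eq:onehat}
\tau_j^2(\hat X_j+\hat\epsilon_j)+V_j=V_{j-1},\qquad\hat\epsilon_j:=\tfrac12\nm{G_j}^2+(1-\alpha_j)e_j-\alpha_jl_j(0).
\end{equation}
Applying \eqref{eq:affine} to $l_{k-1}$ and to $l_k$ gives, respectively,
\begin{align*}
r_k\hat X_{k-1}-\hat X_k&\le\ip{G_{k-1}}{G_k}-ql_{k-1}(0),\\
r_k\hat X_{k-1}-\hat X_k&\le\nm{G_k}^2-ql_k(0)+(1-\alpha_k+r_k)e_k .
\end{align*}
Add these with weights $\tau_{k-1}^2$ and $(\tau_k^2-\tau_{k-1}^2)/2$, whose sum is $\tau_k\zeta_k$. We have $2\ip{G_{k-1}}{G_k}\le\nm{G_{k-1}}^2+\nm{G_k}^2$, and $r_k\le1-\alpha_k$ by \eqref{eq:R1b}. Therefore
\[
\tau_k\zeta_k(r_k\hat X_{k-1}-\hat X_k)\le\tau_{k-1}^2\hat\epsilon_{k-1}+\tau_k^2\hat\epsilon_k .
\]
Adding \eqref{eq:onehat} for $j=k-1,k$ yields $A_{k-1}\hat X_{k-1}+A_k\hat X_k+V_k\le V_{k-2}$. Sum over even $k\le N$ and use \eqref{eq:rule}. We obtain
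\[
Q_N\E_N\le Q_N\hat H_{N+1}+V_N\le(1-\alpha_1)A_1\hat H_1+V_0 .\qedhere
\]
\end{proof}

\subsection{The convex case}
Let $\mu=0$ and $Q_0:=0$. For $k=2,4,\dots$, choose $1\le s<t$ with
\begin{equation}\label{eq:st}
(t-s)(t+s-1)=\nu st,\qquad Q_k:=\frac{t^2-s^2}\nu=Q_{k-2}+s+t,
\end{equation}
and set $\alpha_{k-1}:=1/s$ and $\alpha_k:=1/t$. For $k=2$ we take $(s,t)=(1,\nu+1)$.

Such a pair always exists. For each $s\ge1$ the first equation has a unique root $t>s$, which is continuous in $s$. It satisfies $t^2-s^2-\nu st=t-s>0$, so
\begin{equation}\label{eq:stb}
t>c_\nu s,\qquad (t^2-s^2)/\nu>st .
\end{equation}
The quantity $(t^2-s^2)/\nu-s-t$ vanishes at $s=1$ and tends to $\infty$ with $s$. Hence it takes the value $Q_{k-2}$.

\begin{theorem}[below the constant of FISTA]\label{thm:cvx}
With the sequence \eqref{eq:st} and $v_1=x_1$, R-WAPG satisfies
\[
F(x_{N+1})-F^*\le\frac2{\gamma_\nu}\cdot\frac{L\nm{x_1-x^*}^2}{N^2}\qquad\text{for all even }N .
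\]
For this sequence the constant $2/\gamma_\nu$ is asymptotically tight. The momentum satisfies $\theta_{2n}\to1/c_\nu$ and $\theta_{2n+1}\to c_\nu$.
\end{theorem}
\begin{proof}
The first equation of \eqref{eq:st} is \eqref{eq:R1}. It also gives $Q_k(s+t-1)=st(s+t)$, and hence
\begin{equation}\label{eq:Qratio}
(1-1/s)(1-1/t)Q_k=Q_k-s-t=Q_{k-2}.
\end{equation}
So \eqref{eq:R2} holds. Since $\alpha_1=1$, Proposition \ref{prop:pair} gives $H_{N+1}\le\nm{x_1}^2/(2Q_N)$. By \eqref{eq:Qratio}, the AM--GM inequality and \eqref{eq:stb},
\[
\sqrt{Q_k}-\sqrt{Q_{k-2}}\ge\sqrt{Q_k}\,\frac{s+t}{2st}\ge\frac{s+t}{2\sqrt{st}}\ge\sqrt{\gamma_\nu}.
\]
Thus $Q_N\ge\gamma_\nu N^2/4$, which proves the bound.

As $k\to\infty$ we have $s\to\infty$. Then \eqref{eq:st} gives $t/s\to c_\nu$, $Q_k\sim st$ and $Q_k-Q_{k-2}\sim2\sqrt{\gamma_\nu Q_k}$. Hence $Q_N\sim\gamma_\nu N^2/4$, and the limits of $\theta_k=(\tau_{k-1}-1)/\tau_k$ follow.

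For tightness we use the Huber function, as in \cite{DT}. Let $S_k$ be the distance that R-WAPG travels in $k$ steps on a linear function of slope one. Then $S_0=0$, $S_k-S_{k-1}\ge1$, and $S_k=(1-\alpha_k)S_{k-1}+\alpha_k\sum_{i=1}^k\tau_i$. For even $k$ we have $\sum_{i=1}^k\tau_i=Q_k$, so \eqref{eq:Qratio} gives
\[
Q_kS_k\le Q_{k-2}S_{k-2}+(Q_k-Q_{k-2})Q_k .
\]
Summing yields $S_N\le(\frac12+o(1))Q_N$. Put $a:=1/(2S_N+1)$ and $g:=0$. Let $f(x):=a|x|-a^2/2$ for $|x|\ge a$, and $f(x):=x^2/2$ otherwise. From $x_1=1$ the iterates are $x_{k+1}=1-aS_k\ge a$ for $k\le N$. Therefore
\[
f(x_{N+1})=\frac1{4S_N+2}\ge\frac{2-o(1)}{\gamma_\nu N^2}.\qedhere
\]
\end{proof}

For smooth problems the silver ratio $c_2$ cannot be increased.

\begin{proposition}[the silver ratio is sharp]\label{prop:sharp}
Let $\mu=0$, and suppose that $\theta_{2n}\to1/c$ and $\theta_{2n+1}\to c$ with $c>1+\sqrt2$. Then there are an $L$-smooth convex $f$ on $\RR^2$ and a point $x_1=v_1$ such that, with $g=0$, the values $F(x_k)$ do not converge to $F^*$.
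\end{proposition}
\begin{proof}
For large odd $k$ put $b_k:=\sum_{j\ge1}\prod_{i=1}^j\theta_{k+2i}^{-1}$. Then $b_{k+2}=\theta_{k+2}b_k-1$ and $b_k\to1/(c-1)$. The assumption on $c$ means that $1+1/c<c-1$. So there is an odd $n\ge3$ such that $\theta_k>0$ for all $k\ge n$, and
\[
\theta_{k+1}\le1,\qquad(1+\theta_{k+1})b_k\le1\qquad\text{for all odd }k\ge n .
\]
Choose $a>0$ with $a^2\theta_n\ge1+b_n$. Define $\psi(\xi,\xi'):=\max(a\xi,|\xi'|)$ for $\xi\ge0$, and $\psi:=\infty$ for $\xi<0$. Let $f$ be the Moreau envelope of $\psi$. It is convex and $1$-smooth, its only minimizer is $0$, and $T_L=\operatorname{prox}_\psi$.

Define $S_k$ as in the previous proof, and start at $x_1:=(a(S_{n-1}+\theta_n),\,1+b_n)$. For $k<n$ we have $x_{k+1}=x_1-(aS_k,0)$, because $(a,0)$ is a subgradient of $\psi$ at these points. The first coordinate of $y_n$ is $a\theta_n(1-S_{n-1}+S_{n-2})\le0$.

If the first coordinate of $y$ is nonpositive, then $\operatorname{prox}_\psi$ sets it to $0$ and soft-thresholds the second coordinate at level $1$. By induction this applies at every step $k\ge n$. By the choice of $n$, the second coordinates of $x_{n+1},x_{n+2},\dots$ are
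\[
b_n,\ 0,\ -b_{n+2},\ 0,\ b_{n+4},\ 0,\ \dots
\]
So $(x_k)$ has a nonzero cluster point.
\end{proof}

\subsection{The strongly convex case}

\begin{theorem}[beyond the exponent $\sqrt2$]\label{thm:sc}
Let $0<q\le1/20$. Put $b:=q+\sqrt{2q/c_\nu}$, let $r$ be the positive root of $(1-r)(1-b+r)=\nu r$, and put $a:=(b-q)/r$. Set $\alpha_k:=a$ for odd $k$ and $\alpha_k:=b$ for even $k$. This is an R-WAPG sequence, and
\[
F(x_k)-F^*=\OO(\varrho^k),\qquad\varrho:=\Big(1-\frac qa\Big)\Big(1-\frac qb\Big)=1-\sqrt{2\gamma_\nu q}+\OO(q).
\]
For this sequence the factor $\varrho$ cannot be decreased.
\end{theorem}
\begin{proof}
We have $b-q\le1/4$ and $b\le1/3$. The function $(1-r)(1-b+r)-\nu r$ is nonnegative at $r=1/3$ and negative at $r=1/c_\nu$. So $1/3\le r\le1/c_\nu$, and $\sqrt{2qc_\nu}\le a\le3/4$. Hence $a,b\in(q,1)$ and $ab\ge2q$. Moreover $r=1/c_\nu+\OO(\sqrt q)$, so
\[
\frac qa+\frac qb=\frac{1+c_\nu}{\sqrt{2c_\nu}}\sqrt q+\OO(q)=\sqrt{2\gamma_\nu q}+\OO(q).
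\]

For even $k$ we have $r_k=r$, so \eqref{eq:R1} holds. Also $Q_{k-2}/Q_k=\varrho^2$. From $ab\ge2q$ we get $(1-q/a)^2\ge1-b$ and $(1-q/b)^2\ge1-a$. Thus $(1-a)(1-b)\le\varrho^2$, which is \eqref{eq:R2}.

Proposition \ref{prop:pair} gives $\E_k=\OO(\varrho^k)$ for even $k$. This extends to odd $k$, because \eqref{eq:one} implies $\E_k\le\max(1,r_k^2)\E_{k-1}$. Next, $\nm{x_{k+1}}\le(1-\alpha_k)\nm{x_k}+\sqrt{2\E_k}$, and so
\[
\nm{x_{k+2}}\le\varrho^2\nm{x_k}+\OO(\varrho^{k/2}).
\]
Since $\varrho^2<\varrho$, it follows that $\nm{x_k}^2=\OO(\varrho^k)$. Hence $F(x_k)-F^*=H_k+\frac q2\nm{x_k}^2=\OO(\varrho^k)$.

Finally, take $f(x)=qx^2/2$, $g=0$ and $x_1=v_1=1$. Then $G_k=0$, so $v_{k+1}=(1-q/\alpha_k)v_k$ and $x_{k+1}\ge\alpha_kv_{k+1}$. Thus $F(x_k)/\varrho^k$ is bounded away from zero.
\end{proof}

\section{Perturbations of Nesterov's sequence}\label{sec:pert}

Let $\mu=0$ and $v_1=x_1$. Nesterov's sequence is given by $\omega_0=0$, $\omega_k\ge1$ and $\omega_k^2-\omega_k=\omega_{k-1}^2$. It satisfies $(k+1)/2\le\omega_k\le k$ and $\omega_k\le\omega_{k+1}\le2\omega_k$ for $k\ge1$. Given tolerances $\eta_k\in[0,1/4]$, consider the sequences with
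\begin{equation}\label{eq:tol}
\alpha_1=1,\qquad|\alpha_k\omega_k-1|\le\eta_k\quad(k\ge1).
\end{equation}
Let $W_N(\alpha)$ be the supremum of $(F(x_{N+1})-F^*)/(L\nm{x_1-x^*}^2)$ over all dimensions, problems, minimizers $x^*$ and starting points $x_1\ne x^*$.

\begin{theorem}[square summable tolerance]\label{thm:pert}
There is an absolute constant $C$ with the following properties.
\begin{enumerate}
\item[(i)] Every sequence satisfying \eqref{eq:tol} has $W_N(\alpha)\le CN^{-2}\exp\big(C\sum_{k\le N}\eta_k^2\big)$ for all $N$.
\item[(ii)] If $(\eta_k)$ is nonincreasing, then some sequence satisfying \eqref{eq:tol} has $W_N(\alpha)\ge C^{-1}N^{-2}\exp\big(C^{-1}\sum_{k\le N}\eta_k^2\big)$ for all $N$.
\end{enumerate}
So for nonincreasing tolerances, all sequences \eqref{eq:tol} have the worst-case rate $\OO(1/N^2)$ if and only if $\sum\eta_k^2<\infty$.
\end{theorem}

\begin{proof}[Proof of (i)]
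We choose the reserve by a taut string construction, as in total variation denoising \cite{MG}. Fix $N$ and put $\lambda_k:=\alpha_k\omega_k=\omega_k/\tau_k\in[\frac34,\frac54]$. Consider $\zeta_k:=\xi_k\omega_{k-1}$, where $\xi_k\in[0,\frac1{10}]$ for $2\le k\le N$ and $\xi_k=0$ otherwise.

We have $\zeta_k\le\tau_k/8$, $\tau_{k+1}\zeta_{k+1}\le\tau_k^2/2$, and $\alpha_k\le4/5$ for $k\ge2$. So every such $\zeta$ is a reserve. Its weights satisfy $\omega_k^2/2\le B_k\le A_k\le2\omega_k^2$.

Put $\phi_k:=A_k/\omega_k^2-1$, and choose $\xi$ to minimize $\sum_{k=1}^N\omega_k^2\phi_k^2/\tau_k$ over the box. The derivative of this sum in $\zeta_k$ is $2(\phi_{k-1}-\phi_k)$. Hence $\xi_k=\frac1{10}$ if $\phi_k>\phi_{k-1}$, and $\xi_k=0$ if $\phi_k<\phi_{k-1}$. The definition of $A_k$ gives
\[
\xi_{k+1}-\xi_k=\lambda_k\phi_k+e_k,\qquad e_k:=\lambda_k-\lambda_k^{-1}-\xi_k(1-\omega_{k-1}/\omega_k),
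\]
and $|e_k|\le3\eta_k+1/k$. Summation by parts now yields
\[
\frac1{10}\sum_{k=2}^N[\phi_k-\phi_{k-1}]_+=\sum_{k=2}^N\xi_k(\phi_k-\phi_{k-1})=-\sum_{k=1}^N\phi_k(\lambda_k\phi_k+e_k)\le\frac13\sum_{k=1}^Ne_k^2 .
\]
On the other hand,
\[
(1-\alpha_k)A_k-A_{k-1}=\omega_{k-1}^2(\phi_k-\phi_{k-1})+(1+\phi_k)(1-\lambda_k)\omega_k .
\]
So the $k$th factor in Theorem \ref{thm:main} is at most $1+2[\phi_k-\phi_{k-1}]_++\OO(\eta_k/k)$. The logarithm of the product is therefore $\OO(1+\sum_{k\le N}\eta_k^2)$. Since $\alpha_1=1$ and $B_N\ge N^2/8$, this proves (i).
\end{proof}

\begin{proof}[Proof of (ii)]
The mechanism is parametric resonance, which appears for stochastic momentum methods in \cite{Ban}. We build a trajectory along which $F$ oscillates in step with the perturbation. Fix a large absolute integer $M$ and put $\delta:=1/M$. The constants in $\OO(\delta)$ below are absolute and do not depend on $M$.

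\emph{Step 1: the sequence.}
Put $n_0:=0$, $n_1:=M^2$, $m_1:=M$, and $n_{j+1}:=n_j+m_j$ for $j\ge1$. Block $j$ is $I_j:=\{n_j+1,\dots,n_{j+1}\}$. Call a block $j\ge1$ \emph{active} if $m_j\eta_{n_{j+1}}\ge4$. Put $m_{j+1}:=m_j$ if it is active, and $m_{j+1}:=\lceil(1+\delta)m_j\rceil$ otherwise.

Set $\alpha_k:=(1+4/m_j)/\omega_k$ on the first $\lfloor m_j/2\rfloor$ indices of each active block, and $\alpha_k:=1/\omega_k$ elsewhere. Then \eqref{eq:tol} holds. By induction, $m_{j+1}\le(1+2\delta)m_j$ and $m_j\le2\delta n_j$.

We claim that
\begin{equation}\label{eq:blocks}
\sum_{j\text{ inactive}}\frac1{m_j}\le2,\qquad\sum_{k\in I_j}\eta_k^2\le\frac{M^2}{m_j}\quad(j\ge1).
\end{equation}
The first sum is bounded by a geometric series. For the second, let $k\in I_j$. If no inactive block precedes $j$, then $m_j=M$. Otherwise let $i$ be the last such block; then $m_j\le2m_i$ and $\eta_k<4/m_i$. In both cases $m_j\eta_k\le M$.

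\emph{Step 2: scalar profiles.}
For $k\ge2$ put $w_k:=\alpha_k\prod_{i=2}^{k-1}(1-\alpha_i)>0$, so that $\theta_k=w_k/w_{k-1}$ for $k\ge3$. On three consecutive blocks of index at least $1$, all ratios $w_k/w_i$ are $1+\OO(\delta)$.

For each $j\ge0$ we define a real sequence $(\chi^j_k)_{k\ge1}$. Its increments $\Delta_k=\chi^j_{k+1}-\chi^j_k$ obey $\Delta_k=\theta_k\Delta_{k-1}-\varphi_k$ with $\Delta_0=0$. The force $\varphi_k$ equals $-c_j$ on $I_{j-1}$, $a_j$ on $I_j$, $-b_j$ on $I_{j+1}$, and $0$ elsewhere. For $k\ge3$ the recursion reads
\begin{equation}\label{eq:w}
\Delta_k/w_k=\Delta_{k-1}/w_{k-1}-\varphi_k/w_k .
\end{equation}
We require the profile to come to rest at zero at the end of block $j+1$, that is, $\Delta_{n_{j+2}}=0$ and $\chi^j_{n_{j+2}+1}=0$.

For $j\in\{0,1\}$ take $c_j:=0$ and $a_j:=1$. The two requirements determine $b_j>0$ and $\chi_1^j>0$. These profiles are nonincreasing, and $b_1=1+\OO(\delta)$.

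For $j\ge2$ take $c_j:=1$ and $\chi^j_1:=0$. After division by $m_j$ and $m_j^2$, the requirements become
\[
1-a_j+b_j=0,\qquad\tfrac52-\tfrac32a_j+\tfrac12b_j=0,
\]
up to errors $\OO(\delta)$ in the coefficients. So $a_j=2+\OO(\delta)$ and $b_j=1+\OO(\delta)$. By \eqref{eq:w}, the profile first rises and then falls back to zero, so it is nonnegative. At the ends of blocks $j-1$ and $j$ its value is $(\frac12+\OO(\delta))m_j^2$. Its increments there are $(1+\OO(\delta))m_j$ and $-(1+\OO(\delta))m_j$, respectively.

\emph{Step 3: the objective.}
Let $\mathbf e_0,\mathbf e_1,\dots$ be orthonormal. For amplitudes $\sigma_j>0$ define
\[
x_k:=\sum_j\sigma_j\chi_k^j\mathbf e_j,\qquad
\pi_j:=-b_{j-1}\sigma_{j-1}\mathbf e_{j-1}+a_j\sigma_j\mathbf e_j-c_{j+1}\sigma_{j+1}\mathbf e_{j+1},
\]
where the first term of $\pi_0$ is omitted. With $y_k$ as in \eqref{eq:fista}, we have $x_{k+1}=y_k-\pi_j$ for $k\in I_j$.

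For $j\ge1$, the point $z_j:=x_{n_j+1}$ has positive coordinates $j-1$ and $j$, and its other coordinates vanish. Starting from $\sigma_0:=1$, choose $\sigma_j$ so that
\[
(a_{j-1}+b_{j-1})\sigma_{j-1}^2\chi^{j-1}_{n_j+1}=(a_j+c_j)\sigma_j^2\chi^j_{n_j+1}.
\]
This says that $\ip{\pi_{j-1}}{z_j}=\ip{\pi_j}{z_j}$. The common value is positive because $a_{j-1}a_j>b_{j-1}c_j$. Also $\sigma_j/\sigma_{j-1}=1+\OO(\delta)$ for $j\ge3$.

We claim that
\begin{equation}\label{eq:active}
\ip{\pi_j}{x_k}=\max_i\ip{\pi_i}{x_k}>0\qquad(n_j+1\le k\le n_{j+1}+1).
\end{equation}
All coordinates of $x_k$ are nonnegative, so $\ip{\pi_i}{x_k}\le0$ whenever coordinate $i$ vanishes. This covers $|i-j|\ge2$. In block $0$, the value $\ip{\pi_0}{x_k}$ decreases and $\ip{\pi_1}{x_k}$ increases until they meet at $z_1$. So \eqref{eq:active} holds for $j=0$.

Let $j\ge1$ and $\pi\in\{0,\pi_{j-1},\pi_{j+1}\}$. Then $\ip\pi{\pi_j}\le0$. By \eqref{eq:w}, $\ip{\pi_j-\pi}{x_{k+1}-x_k}/w_k$ decreases along $I_j$. So the minimum of $\ip{\pi_j-\pi}{x_k}$ over the range in \eqref{eq:active} is attained at $z_j$ or $z_{j+1}$. At these points it is nonnegative, and positive if $\pi=0$. Here we use the choice of the amplitudes, and that coordinate $j+1$ of $z_j$ and coordinate $j-1$ of $z_{j+1}$ vanish. This proves \eqref{eq:active}.

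Given $N\in I_J$, take $f:=0$ and $g(x):=\max(0,\ip{\pi_0}x,\dots,\ip{\pi_J}x)$ on $\RR^{J+2}$, with $x^*=0$. By \eqref{eq:active}, $\pi_j\in\partial g(x_{k+1})$ for $k\in I_j$ and $j\le J$. So $x_1,\dots,x_{N+1}$ are the R-WAPG iterates for this problem.

\emph{Step 4: growth of the energy.}
Put $E_k:=\tau_k^2g(x_{k+1})+\frac12\nm{v_{k+1}}^2$. By \eqref{eq:V} and \eqref{eq:active}, for $k\in I_j$ with $j\ge1$,
\begin{equation}\label{eq:energy}
E_k-E_{k-1}=(\tau_k^2-\tau_k-\tau_{k-1}^2)\,g(x_k)-\tfrac12\tau_k^2\nm{\pi_j}^2 .
\end{equation}
Let $3\le j\le J$, and write $m=m_j$, $\sigma=\sigma_j$, $\omega=\omega_{n_j}$. Step 2 gives $\nm{\pi_j}^2=(6+\OO(\delta))\sigma^2$ and
\begin{equation}\label{eq:parabola}
g(x_{n_j+1+i})=\Big(\frac12+3\frac im\Big(1-\frac im\Big)+\OO(\delta)\Big)\sigma^2m^2\qquad(0\le i\le m).
\end{equation}
Moreover $v_{n_j+1}=z_j+(\omega-1)(z_j-x_{n_j})$. Here $\nm{z_j-x_{n_j}}^2=(2+\OO(\delta))\sigma^2m^2$ and $\nm{z_j}=\OO(\delta)\omega\sigma m$. Hence
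\begin{equation}\label{eq:Esize}
E_{n_j}=\big(\tfrac32+\OO(\delta)\big)\omega^2\sigma^2m^2 .
\end{equation}

Summed over $I_j$, the last term of \eqref{eq:energy} contributes $-(3+\OO(\delta))\omega^2\sigma^2m$. In an inactive block the coefficient of $g(x_k)$ is zero. In an active block it equals $-(8+\OO(\delta))\omega^2/m$ at $k=n_j+1$ and $(8+\OO(\delta))\omega^2/m$ at $k=n_j+1+\lfloor m/2\rfloor$. At the other indices it is $\OO(\omega/m)$. By \eqref{eq:parabola}, these terms contribute $(6+\OO(\delta))\omega^2\sigma^2m$. Therefore, for $M$ large,
\[
\log\frac{E_{n_{j+1}}}{E_{n_j}}\ge\begin{cases}1/m_j&\text{if block $j$ is active},\\-3/m_j&\text{otherwise}.\end{cases}
\]

There are only finitely many possibilities for the first five blocks. So $\nm{x_1}$, $E_{n_3}$ and the values $g(x_{k+1})$ with $k\le n_3$ lie between positive absolute constants. This settles the case $N\le n_3$. For $J\ge3$, the last display and \eqref{eq:blocks} give
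\[
\log E_{n_J}\ge M^{-2}\sum_{k\le N}\eta_k^2-C'
\]
with an absolute $C'$. Finally, \eqref{eq:parabola} and \eqref{eq:Esize} give $g(x_{N+1})\ge E_{n_J}/(4N^2)$.
\end{proof}

\begin{remark}
Take $t_k=\omega_k+(-1)^kk^p/8$ for $k\ge2$, with $0<p<1/2$. Then $\log\rho_{k-1}$ is positive and of order $k^{p-1}$ for large odd $k$. So \eqref{eq:LW} grows exponentially in $N^p$, whereas part (i) gives $\OO(1/N^2)$. For $1/2<p<1$, part (ii) shows that deviations of order $k^p$ can make the worst-case gap unbounded.
\end{remark}

\section{Discussions}\label{sec:disc}
The slack in the usual Lyapunov inequality limits how quickly the optimality gap can oscillate. A reserve uses this fact to let violations of Nesterov's rule cancel. This gives the sharp tolerance of Nesterov's sequence, and it gives faster sequences whose momentum eventually exceeds one at every other step.

Three questions remain open. For composite problems, we only locate the largest usable ratio between $c_1$ and $c_2$. Proposition \ref{prop:sharp} concerns period two, and longer periods may give better constants. Finally, the constants in the two exponents of Theorem \ref{thm:pert} do not match.

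\end{document}
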